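# Quasi-Newton Methods Have No Margin Guarantee on Separable Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly separable data, gradient descent on the logistic loss converges in direction to the maximum-margin classifier. Logistic regression is often trained with L-BFGS instead, and it has not been known whether this method retains any part of that guarantee. We show that it does not. For every memory size $m\ge2$, there are samples with maximum margin bounded away from zero on which L-BFGS converges in direction to a classifier of arbitrarily small margin. The method starts at the origin, uses the standard scaling, and takes only unit steps, all of which satisfy the strong Wolfe conditions. We also show that full-memory BFGS can lose the margin under every Wolfe line search. Finally, we give a repair. One artificial curvature pair and a bounded step restore convergence to the maximum-margin direction, for any sequence of preconditioners with uniformly bounded spectrum.

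## 1 Introduction

We study the training of a linear classifier by unregularized logistic regression:
$$
\min_{w\in\mathbb R^d}\ F(w):=\sum_i p_i\,\ell(z_i^Tw),\qquad \ell(t)=\log(1+e^{-t}).\tag{1}
$$
Here $z_i$ is a feature vector multiplied by its label, and the weights $p_i>0$ sum to one. Rational weights describe an ordinary finite sample with repetitions.

If the sample is linearly separable, (1) has no minimizer. The loss tends to zero along every separating direction, so the optimizer decides which classifier is learned. Gradient descent selects the maximum-margin direction [19]. This *implicit bias* makes the classifier robust to small perturbations of its inputs, and it is closely tied to generalization bounds that do not depend on the dimension [18].

L-BFGS [12] is a standard solver for logistic regression, and is the default one in scikit-learn. There are reasons to expect it to behave somewhat like gradient descent. It is equivariant under rotations, its iterates stay in the span of the data, and every iteration rebuilds its matrix from a multiple of the identity using only $m$ low-rank corrections. We therefore ask:

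> If the sample has margin $\gamma^*$, must the classifier selected by L-BFGS have margin at least some positive function of $\gamma^*$ and $m$?

To our knowledge, this question has not been answered for L-BFGS or for BFGS. We answer it negatively for BFGS and for every $m\ge 2$.

### 1.1 Related work

**Implicit bias of first-order methods.** Normalizing the gradient preserves the maximum-margin limit and speeds up convergence [8, 15]. Steepest descent maximizes the margin in its own norm [7, 21]. Full-batch Adam without a stabilizing constant maximizes the $\ell_\infty$-margin [24]; see [6] for recent work on Adam. For AdaGrad, the relevant norm is determined by the limit of the preconditioner [17].

**Second-order methods and generalization.** The effect of preconditioning on the learned model is studied in [1, 22]. The closest negative result that we know is [10]. It shows that natural gradient flow is invariant under invertible linear transformations of the data, and so cannot always maximize a Euclidean margin. That argument does not apply here, because BFGS and L-BFGS are built from the identity matrix and lack this invariance.

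**Convergence and failure of quasi-Newton methods.** The classical analysis of L-BFGS assumes strong convexity [12]. Explicit global rates for BFGS appear in [5, 9], but they do not describe the direction of diverging iterates. Failures are known for nonconvex objectives [3, 4, 14] and nonsmooth ones [2]. As in [3, 14], we first prescribe gradients and then realize them by an objective. Our objective must be a logistic loss with a fixed margin, and the method does drive it to zero.

### 1.2 Our contributions

We prove three results. (1) Standard L-BFGS with $m\ge2$ has no margin guarantee. With the maximum margin bounded below, its limiting margin can be exponentially small in the dimension, on almost all of the sample. (2) BFGS has no margin guarantee under any Wolfe line search, already for two distinct points in the plane. (3) One additional curvature pair, together with a bounded step, recovers the maximum margin for arbitrary preconditioners with bounded spectrum. Table 1 compares these results with earlier ones.

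**Table 1.** Limiting margins on separable data.

| Method | Step rule | Guarantee |
|---|---|---|
| Gradient descent [8, 15, 19] | constant or normalized | maximum Euclidean margin |
| Adam without stabilizer [24] | decreasing | maximum $\ell_\infty$-margin |
| L-BFGS, $m\ge2$ (Theorem 3.1) | unit steps, strong Wolfe | none |
| BFGS (Theorem 3.4) | any Wolfe search | none |
| Algorithm 1 (Theorem 4.3) | bounded, decreasing | maximum Euclidean margin |

## 2 Preliminaries

This section defines the margin and the algorithms, and then examines a sample with one point.

### 2.1 The margin

We write $\|\cdot\|$ for the Euclidean norm.

**Definition 2.1.** Let $R=\max_i\|z_i\|$. The margin of $w\ne0$ and the maximum margin are
$$
\gamma(w)=\frac{\min_i z_i^Tw}{R\|w\|},\qquad \gamma^*=\max_{w\neq0}\gamma(w).
$$

Put $\rho(t)=-\ell'(t)=1/(1+e^t)$. Since $0\le\ell''\le\rho\le\ell$, we have
$$
0\preceq\nabla^2F(w)\preceq R^2F(w)I.\tag{2}
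$$

### 2.2 BFGS and L-BFGS

Let $G_k=-\nabla F(w_k)$, $s_k=w_{k+1}-w_k$ and $y_k=G_k-G_{k+1}$. Both methods start from $w_0=0$ and $H_0=I$, and move along $H_kG_k$. The BFGS update of $H$ by a pair $(s,y)$ is
$$
H^+=\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}.\tag{3}
$$
BFGS obtains $H_{k+1}$ by updating $H_k$ with $(s_k,y_k)$. L-BFGS obtains $H_k$ by updating $\tau I$ with the last $\min\{k,m\}$ pairs, where $\tau=s_{k-1}^Ty_{k-1}/\|y_{k-1}\|^2$. Equivalently, it computes $r=H_kq$ by the *two-loop recursion* [16]:

1. From the newest pair to the oldest, set $\alpha_j=s_j^Tq/s_j^Ty_j$ and $q\leftarrow q-\alpha_jy_j$.
2. Set $r=\tau q$.
3. From the oldest pair to the newest, set $r\leftarrow r+(\alpha_j-y_j^Tr/s_j^Ty_j)s_j$.

Multiplying $q$ and all $y_j$ by one positive number leaves the output unchanged.

For $0<c_1<c_2<1$, the Wolfe conditions are
$$
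F(w_{k+1})\le F(w_k)-c_1s_k^TG_k,\qquad s_k^TG_{k+1}\le c_2s_k^TG_k.
$$
The strong Wolfe conditions replace $s_k^TG_{k+1}$ by its absolute value. We call step $k$ *regular* if
$$
s_k^TG_k>0,\qquad \nu_k:=\frac{s_k^TG_{k+1}}{s_k^TG_k}\in(0.1,\,0.9).
$$
Convexity gives $F(w_k)-F(w_{k+1})\ge s_k^TG_{k+1}$. A regular step therefore satisfies the strong Wolfe conditions whenever $c_1\le0.1$ and $c_2\ge0.9$. This includes the usual values $c_1=10^{-4}$ and $c_2=0.9$.

The *L-BFGS run* on a sample is the sequence with unit steps $s_k=H_kG_k$. If all its steps are regular, any such line search that tries the unit step first returns this run.

### 2.3 A sample with one point

Throughout, $a$ is a fixed unit vector and $\lambda=\log2$.

**Definition 2.2.** A sample containing $a$ is *settled with velocity $v$* if every step of its L-BFGS run is regular, $s_k\to\lambda v$, $a^Tv=1$, and $z^Tv>1$ for every other point $z$ of the sample.

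For a settled sample, $w_k/\|w_k\|\to v/\|v\|$ and the limiting margin is $1/(R\|v\|)$. The point $a$ eventually dominates the loss, so $F(w_{k+1})/F(w_k)\to1/2$.

**Proposition 2.3.** The sample $\{a\}$ is settled with velocity $a$.

## 3 L-BFGS and BFGS Can Lose the Margin

**Theorem 3.1.** For every $m\ge2$ there is $\gamma_m>0$ with the following property. For every $\delta\in(0,1/2)$, there is a sample with rational weights and $O(\log(1/\delta))$ distinct points in dimension $O(\log(1/\delta))$ such that:

1. The maximum margin satisfies $\gamma^*\ge\gamma_m$.
2. Every step of the L-BFGS run is regular, and $F(w_{k+1})/F(w_k)\to1/2$.
3. The direction $w_k/\|w_k\|$ converges to a unit vector $w_\infty$ with $\gamma(w_\infty)\le\delta$. Moreover, a unit-norm point $a$ of weight at least $1-\delta$ satisfies $a^Tw_\infty\le\delta$.

The conclusion persists under random sampling.

**Corollary 3.2.** For every $m\ge2$ and $\delta\in(0,1/2)$, there is a finitely supported distribution with margin at least $\gamma_m$ for which the following holds. With probability tending to one as $n\to\infty$, the L-BFGS run on $n$ independent examples has only regular steps and converges in direction. Perturbations of norm $\delta R$ make its limiting classifier err on at least a $1-\delta$ fraction of the distribution.

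In contrast, once every support point has been sampled, the limit of gradient descent withstands all perturbations of norm less than $\gamma_mR$.

We now describe the construction. Let $p_0$ be the weight of $a$, and put $\rho_k=\rho(a^Tw_k)$. Write
$$
G_k=p_0\rho_k(a+e_k),\qquad e_k=\sum_{z_i\ne a}\frac{p_i}{p_0}\,\frac{\rho(z_i^Tw_k)}{\rho_k}\,z_i.\tag{4}
$$
The secant equation $H_ky_{k-1}=s_{k-1}$ gives the identity
$$
s_k=\theta_ks_{k-1}+(1+\theta_k)M_k(e_k-e_{k-1}),\qquad
\theta_k=\frac{\rho_k}{\rho_{k-1}-\rho_k},\quad M_k=p_0\rho_kH_k.\tag{5}
$$
While $e_k$ is negligible, the method therefore keeps its direction, even if that direction is almost orthogonal to the gradient.

Suppose that for one iteration $e_k$ equals a unit vector $n$, orthogonal to the velocity $v$ and nearly orthogonal to $a$. A direct calculation shows that the direction changes permanently to approximately $v+0.24n$. If $a^Tn<0$, this reduces the margin of $a$. We produce such events with rare points that are misclassified for one iteration. The norms of these points can be bounded independently of $v$, so the event can be repeated arbitrarily often while $\gamma^*$ stays bounded below.

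**Remark 3.3.** Theorem 3.1 is a worst-case statement about the limit in exact arithmetic. The weights are very unequal, and we do not optimize $\gamma_m$. The theorem makes no claim about typical data or early stopping.

For full BFGS the mechanism is simpler. The initial matrix is never discarded, and it prevents motion in directions that become relevant late.

**Theorem 3.4.** Fix $0<c_1<c_2<1$ and $\delta\in(0,1/2)$. Give the points $(1,0)$ and $(\delta,1)$ weights $1-p$ and $p$. Then $\gamma^*\ge0.6$. If $p>0$ is small enough, every BFGS run whose steps satisfy the Wolfe conditions converges in direction to a vector of margin at most $2\delta$.

## 4 Restoring the Margin with One Extra Pair

In this section the sample is separable and scaled so that $R=1$. The repair applies to any symmetric matrices $\widetilde H_k$ satisfying the following condition. They need not converge.

**Assumption 4.1.** There are $\mu>0$ and $\chi\ge1$ such that $\mu I\preceq\widetilde H_k\preceq\chi\mu I$ for all $k$.

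**Algorithm 1.** Start from $w_0=0$, with parameters $\epsilon_k\in(0,1]$. At iteration $k$:

1. Compute $g_k=G_k/F(w_k)$.
2. Obtain $H_k$ from $\widetilde H_k$ by update (3) with $(s,y)=(\mu w_k,w_k)$. Skip this update if $w_k=0$.
3. Set $d_k=H_kg_k$ and $w_{k+1}=w_k+\epsilon_k\dfrac{g_k^Td_k}{\|d_k\|^2}\,d_k$.

The extra pair makes $w_k$ an eigenvector of $H_k$ for its smallest eigenvalue. The quadratic form on $w_k^\perp$ is unchanged.

To meet Assumption 4.1 with L-BFGS matrices, we rescale each pair by the local smoothness bound (2) and add the shift of Li and Fukushima [11]. Rescaling pairs by a local smoothness estimate to control eigenvalues is a technique of Sun and Wei [20], who apply it to the damped method of [23].

**Lemma 4.2.** Fix $\sigma>0$ and let $\mu=1/((m+1)(1+\sigma))$. In Algorithm 1, take $\widetilde H_0=\mu I$, and let $\widetilde H_k$ be the L-BFGS matrix of the pairs $(s_j,\ y_j/F(w_j)+\sigma s_j)$. Then Assumption 4.1 holds with $\chi\mu=(1+1/\sigma)^{m+1}$.

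With this choice, an iteration costs one evaluation of $F$ and $\nabla F$ and $O(md)$ further operations.

**Theorem 4.3.** Under Assumption 4.1, Algorithm 1 has the following properties.

1. If $\epsilon_k\equiv\epsilon$, then $F(w_k)\to0$ linearly and $\liminf_k\gamma(w_k)\ge(1-\epsilon)\gamma^*$.
2. If $\epsilon_k=(k+1)^{-1/2}$, then $\gamma(w_k)\ge\gamma^*-O(\log k/\sqrt k)$, with a constant depending on the sample and $\chi$. In particular, $w_k$ converges in direction to the maximum-margin classifier.

## 5 Conclusion

A large margin in the sample gives no lower bound on the limiting margin of BFGS, or of L-BFGS with memory at least two. For L-BFGS this happens even when every unit step is accepted and the loss asymptotically halves at each iteration. Making the current iterate an eigenvector for the smallest eigenvalue of the preconditioner, and bounding the step, restores the maximum-margin limit. Our construction uses two stored pairs, and the case $m=1$ remains open.

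## A Proof of Proposition 2.3

Let $\psi(x)=x/(e^x-1)$. For $x>0$,
$$
0<\psi(x)<1,\qquad -\tfrac12\le\psi'(x)<0,\qquad \psi(\lambda)=\lambda.\tag{6}
$$
Write $s_k=\lambda_ka$, so that $\lambda_0=1/2$. Put $x_k=\log(\rho_k/\rho_{k+1})$. Then $x_k=\vartheta_k\lambda_k$, where $\vartheta_k$ is the mean of $1-\rho$ on $[a^Tw_k,a^Tw_{k+1}]$. Identity (5) gives $\lambda_{k+1}=\lambda_k/(e^{x_k}-1)>0$. Thus $\vartheta_k$ is increasing, lies in $[1/2,1)$, and
$$
x_{k+1}=\frac{\vartheta_{k+1}}{\vartheta_k}\,\psi(x_k).
$$
Since $x_0\in[1/4,1/2]$ and $\psi(2)>1/4$, induction gives $x_k\in[1/4,2]$. Hence $\nu_k=e^{-x_k}\in(0.1,0.9)$. Also $a^Tw_k\to\infty$, so $\vartheta_k\to1$. By (6), $|x_{k+1}-\lambda|\le\frac12|x_k-\lambda|+o(1)$. Therefore $\lambda_k\to\lambda$. ∎

## B Proofs of Theorem 3.1 and Corollary 3.2

### B.1 Estimates that are uniform in the velocity

The velocity will become arbitrarily long, so we use norms adapted to it. For $v$ with $a^Tv=1$, define
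$$
\|x\|_v=\min_{t\in\mathbb R}\big(|t|+\|x-tv\|\big),\qquad \|g\|_v^*=\max\{\|g\|,|v^Tg|\}.
$$
We measure steps in the first norm and gradients in the second. They satisfy
$$
|g^Tx|\le\|g\|_v^*\|x\|_v,\qquad \|x\|_v\le\|x\|\le\|x\|_v^*,\qquad \|v\|_v\le1,\qquad \|a\|_v^*=1.\tag{7}
$$

**Lemma B.1.** For every $B\ge1$ there is $C=C(m,B)$ with the following property. Let $H$ be the L-BFGS matrix of at most $m$ pairs with
$$
\|s_j\|_v,\ \|y_j\|_v^*\le B,\qquad s_j^Ty_j,\ y_j^Ty_j\ge1/B.
$$
Then $\|Hq\|_v\le C\|q\|_v^*$. If the pairs are changed by at most $t\le1/C$ in these norms, the resulting matrix $H'$ satisfies $\|(H-H')q\|_v\le Ct\|q\|_v^*$.

*Proof.* In the two-loop recursion, measure $q$ and $y_j$ in $\|\cdot\|_v^*$, and $r$ and $s_j$ in $\|\cdot\|_v$. By (7), all its inner products and the assignment $r=\tau q$ are bounded bilinear operations with constant one. Its only divisions are by $s_j^Ty_j$ and $y_j^Ty_j$. For $\|q\|_v^*=1$, the recursion is thus a composition of $O(m)$ operations whose bounds and Lipschitz constants depend only on $m$ and $B$. Linearity in $q$ completes the proof. ∎

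**Lemma B.2.** There are $\epsilon_0\in(0,1)$ and $C_0\ge1$, depending only on $m$, with the following property. Let $a^Tu=1$ and $\|u\|_v\le2$. Suppose the run is defined up to $w_{k_0}$, where $k_0\ge m$. For $k\ge k_0$, put
$$
E_k=\max_{k_0-m\le j<k_0}\|s_j-\lambda u\|_v+e^{-a^Tw_{k_0-m}}+\sum_{j=k_0-m}^k\|e_j\|_v^*.
$$
As long as $E_k\le\epsilon_0$, step $k-1$ is regular, step $k$ is defined, and
$$
\|s_k-\lambda u\|_v\le C_0E_k.
$$
If $E_k\le\epsilon_0$ for all $k$, then $s_k\to\lambda u'$ for some $u'$ with $a^Tu'=1$. The convergence is exponentially fast if $e_k$ decays exponentially.

*Proof.* Put $\lambda_j=a^Ts_j$. Assume inductively that $\|s_j-\lambda u\|_v\le1/100$ for $k_0-m\le j<k$. Then $a^Tw_j$ increases by at least $0.6$ per step, and
$$
\rho_j/\rho_{j+1}=e^{\lambda_j}\big(1+O(e^{-a^Tw_j})\big).
$$
For each stored pair, $y_j/(p_0\rho_k)$ is within $O(\epsilon_0)$ of a multiple of $a$ with coefficient in $[1/2,3^m]$. For small $\epsilon_0$, Lemma B.1 gives $\|M_kq\|_v\le C\|q\|_v^*$. Also $\nu_{k-1}=e^{-\lambda_{k-1}}+O(\epsilon_0)$, so step $k-1$ is regular.

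Let $D_k=\|e_k\|_v^*+\|e_{k-1}\|_v^*$. By (5), $\|s_k-\theta_ks_{k-1}\|_v\le CD_k$. Moreover, $\theta_k\lambda_{k-1}=\psi(\lambda_{k-1})+O(e^{-a^Tw_{k-1}})$. Using (6), we obtain
$$
|\lambda_k-\lambda|\le\tfrac12|\lambda_{k-1}-\lambda|+C\big(D_k+e^{-a^Tw_{k-1}}\big),\qquad
\Big\|\frac{s_k}{\lambda_k}-\frac{s_{k-1}}{\lambda_{k-1}}\Big\|_v\le CD_k.
$$
Iterating gives the claimed bound, with $C_0$ depending only on $m$. Taking $\epsilon_0\le1/(100C_0)$ closes the induction. The same two inequalities give the convergence statements. ∎

For $a^Tw_k\ge0$, a point $z$ of weight $p_z$ contributes at most
$$
A_z(k):=2(p_z/p_0)\,\|z\|_v^*\,e^{-(z-a)^Tw_k}\tag{8}
$$
to $\|e_k\|_v^*$. In a settled sample, $e_k$ therefore decays exponentially, and $s_k\to\lambda v$ exponentially fast.

**Lemma B.3.** In the setting of Lemma B.2, let $\epsilon>0$. Suppose that
$$
d_z:=(z-a)^Tu-\epsilon\|z-a\|_v^*>0
$$
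for every sample point $z\ne a$, and that
$$
E_{k_0}+\sum_{z\ne a}\frac{A_z(k_0)}{1-e^{-\lambda d_z}}\le\min\{\epsilon_0,\lambda\epsilon/C_0\}.\tag{9}
$$
If the steps before $k_0$ are regular, the sample is settled with a velocity $u'$ satisfying $\|u'-u\|_v\le\epsilon$.

*Proof.* A step with $\|s_j-\lambda u\|_v\le\lambda\epsilon$ has $(z-a)^Ts_j\ge\lambda d_z$, so it multiplies $A_z$ by at most $e^{-\lambda d_z}$. If steps $k_0,\dots,k-1$ have this property, $E_k$ is at most the left side of (9). Lemma B.2 then gives the property for step $k$. It therefore holds for all $k\ge k_0$. Lemma B.2 now gives regularity and convergence, and the limit satisfies $(z-a)^Tu'\ge d_z>0$. ∎

### B.2 A run with prescribed gradients

Let $n_1,n_2$ be orthonormal and orthogonal to $v$, and let $L>m$ be an integer. We define an *ideal run* $(x_i)$. Set $x_i=i\lambda v$ for $i\le0$, and prescribe the negative gradients
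$$
\widehat G_i=e^{-a^Tx_i}(a+\hat e_i),\qquad \hat e_0=n_1,\quad \hat e_L=n_2,\quad \hat e_i=0\ \text{ otherwise}.
$$
For $i\ge0$, let $\hat s_i=x_{i+1}-x_i$ be the L-BFGS step computed from these data.

**Lemma B.4.** There is an absolute constant $\varphi_0\in(0,1/100]$, and for each $m\ge2$ an integer $L>m$, such that the following hold whenever $|a^Tn_1|,|a^Tn_2|\le\varphi_0$.

1. Each $\hat s_i$ is a combination of $v,n_1,n_2$, with coefficients that depend only, and continuously, on $(a^Tn_1,a^Tn_2)$. Also $\hat s_i^T\widehat G_i>0$ and $\hat s_i^T\widehat G_{i+1}/\hat s_i^T\widehat G_i\in[1/7,3/4]$.
2. We have $n_1^T\hat s_i\in[1/20,1]$ for $i\ge0$. We have $n_2^T\hat s_i=0$ for $i<L$, and $n_2^T\hat s_i\ge1/20$ for $i\ge L$.
3. For $i>L$, we have $\hat s_i=\hat\lambda_iv^\circ$ with $|\hat\lambda_i-\lambda|\le2^{L-i}$, where
$$
v^\circ=\frac{v+\beta_1n_1+\beta_2n_2}{1+\beta_1a^Tn_1+\beta_2a^Tn_2},\qquad \beta_1,\beta_2\in[0.23,0.25].
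$$

*Proof.* First consider a single event $\hat e=n$. Suppose all stored steps are positive multiples of a vector $u$, with $a^Tu=1$ and $n^Tu=0$. Let the newest pair be $(s,y)$, with $s=tu$.

The pairs older than $(s,y)$ have no effect on the next two steps. Indeed, once the first loop has processed $(s,y)$, the vector $q$ is orthogonal to $u$, so all older $\alpha_j$ vanish. In the second loop, the older pairs add a multiple of $u$, which the update by $(s,y)$ cancels. This argument applies to both steps because $m\ge2$.

At the end of the first loop, $q$ lies in $\operatorname{span}(a,n)$ and is orthogonal to $u$, so it is a multiple of $n$. Both steps therefore lie in $\operatorname{span}(u,n)$. Their coefficients are the same for all $m\ge2$, and are continuous in $(t,a^Tn)$ near $(\lambda,0)$.

We evaluate them at $t=\lambda$ and $a^Tn=0$. After a common rescaling, the previous and current negative gradients are $2a$ and $a+n$. Thus $y=a-n$, $s^Ty=\lambda$ and $\tau=\lambda/2$. The first loop gives $\alpha=1$ and $q=2n$. The first step is
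$$
s'=\lambda(2u+n).
$$
The next negative gradient is $e^{-2\lambda}a=a/4$. Hence
$$
y'=\tfrac34a+n,\qquad s'^Ty'=\tfrac52\lambda,\qquad \tau=\tfrac85\lambda.
$$
The first loop gives $\alpha'=1/5$, then $\alpha=1/10$, and ends with $q=-n/10$. The second loop starts from $-\frac4{25}\lambda n$, adds $-\frac3{50}s$, and then adds $\frac{141}{500}s'$. The second step is
$$
s''=\frac{\lambda}{500}(252u+61n).
$$
The ratios $\nu$ for $s,s',s''$ are $1/2$, $1/6$ and $2^{-252/500}\approx0.705$.

Until the next event, the secant equation makes every later step parallel to $s''$. Its component along $a$ evolves under $\psi$. By (6), this component stays in $[0.3,1]$, and its distance to $\lambda$ at least halves at each step. The new direction is $u+\frac{61}{252}n$, and $61/252\approx0.242$.

Apply this calculation at $i=0$ with $(u,n)=(v,n_1)$. The resulting direction lies in $\operatorname{span}(v,n_1)$, so it is orthogonal to $n_2$. Choose $L>m$ so large that $a^T\hat s_{L-1}$ is close to $\lambda$. The calculation then applies again at $i=L$ with $n=n_2$. All the stated bounds follow by continuity when $\varphi_0$ is small. ∎

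### B.3 Realizing the prescribed gradients by data

**Lemma B.5.** Let $m\ge2$ and $0<\epsilon\le1/100$. There are $\omega\in(0,1/100]$ and $\Lambda\ge10$, depending only on $m$ and $\epsilon$, with the following property.

Let $S$ be a settled sample with velocity $v$ and rational weights. Let $n_1,n_2,v^\circ$ be as in Lemma B.4, and put $b=n_2-\omega n_1$. Assume that
$$
(z-a)^Tv^\circ>\epsilon\|z-a\|_v^*\qquad\text{for all }z\in S\setminus\{a\}.\tag{10}
$$
Then three points can be added to $S$ so that the new sample has rational weights and is settled with a velocity $v'$ satisfying $\|v'-v^\circ\|_v\le\epsilon$. The new points differ from $10b$, $\Lambda n_1$ and $\Lambda b$ by multiples of $a$. These multiples and the total new weight can be made arbitrarily small.

*Proof.* Fix $L'>L+m$ such that
$$
2^{L+m-L'+2}\le\min\{\epsilon_0,\lambda\epsilon/C_0\}.\tag{11}
$$
Constants in $O(\cdot)$ depend only on $m$ and $\epsilon$. Choose $\omega$ small, then $\eta$ small relative to $\omega$, and then $\Lambda\ge10$ with
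$$
e^{-\Lambda\omega\eta/4}\le\eta^2.\tag{12}
$$
Finally, choose a large integer $K$. Terms $o(1)$ refer to $K\to\infty$. These terms, and the positive constants $C_S,c_S$, may depend on $S$ and on all earlier choices. We call a quantity *negligible* if it is at most $C_Se^{-c_S\sqrt K}$.

**The new points.** Let $\bar w_k$ be the run on $S$, and put $\bar\rho_k=\rho(a^T\bar w_k)$. The sequence $\bar w_k-k\lambda v$ converges exponentially fast. For $n\perp v$ and $t\in\mathbb R$, define
$$
n[t]=n+\frac{t-n^T\bar w_K}{a^T\bar w_K}\,a.
$$
For the choices below, the coefficient of $a$ has size at most $C_S/K$. Therefore
$$
n[t]^Tw=t+n^T(w-\bar w_K)+o(1)\qquad\text{whenever } |a^T(w-\bar w_K)|\le2\sqrt K.\tag{13}
$$
Put $t_1=\frac32\lambda\omega\eta$ and $t_2=-\frac12b^T(x_{L-1}+x_L)$. Add the following points, and normalize the weights to sum to one.

| Point | Weight divided by the weight of $a$ |
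|---|---|
| $z^{(0)}=10\,b[0]$ | $\eta\bar\rho_K/5$ |
| $z^{(1)}=\Lambda\,n_1[t_1]$ | $\bar\rho_K/\Lambda$ |
| $z^{(2)}=\Lambda\,b[t_2]$ | $\bar\rho_Ke^{-a^Tx_L}/\Lambda$ |

Factors $1+o(1)$ make these ratios rational without affecting the argument. The point $z^{(0)}$ will bend the path just enough to misclassify $z^{(1)}$ at time $K$. The resulting turn will misclassify $z^{(2)}$ at time $K+L$.

By Lemma B.4, $t_1+n_1^Tx_i\ge1/20$ for $i\ge1$, and
$$
t_2+b^Tx_i\ \begin{cases}\ge\omega/40,&i<L,\\ \le-\omega/40,&i=L,\\ \ge1/40,&i>L.\end{cases}\tag{14}
$$

**Step 1: the initial part of the run.** Let $w_k$ be the new run. Put $k_0=\lfloor\sqrt K\rfloor$ and $k_1=K-k_0$.

At step $k$ of the old run, divide all gradients by $\bar\rho_k$. The stored pairs then satisfy Lemma B.1 with one constant $B$ for all $k$, since they converge and all steps are regular. By (2), the rescaled gradient is uniformly Lipschitz in unit neighborhoods of the stored iterates. The new points and the normalization change it by at most $C_S2^{k-K}$. Induction with Lemma B.1 gives
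$$
\|w_k-\bar w_k\|\le C_S^{\,k}\,2^{-K}\qquad(k\le k_0).
$$
These steps are regular for large $K$, because the old ratios $\nu_k$ lie in a compact subset of $(0.1,0.9)$.

Now apply Lemma B.2 from $k_0$ with $u=v$. While $\|w_k-\bar w_k\|\le1$, the old points contribute at most $C_Se^{-c_Sk}$ to $e_k$, and the new points contribute at most $C_S2^{k-K}$. Thus $E_k$ is negligible for $k\le k_1$. A sum of $K$ negligible step errors is negligible. By induction, $w_k-\bar w_k$ is negligible for all $k\le k_1$.

**Step 2: the approach to $z^{(1)}$.** We prove by induction that, for $k_1\le j<K$,
$$
\|e_j\|_v^*\le2\eta\,2^{j-K},\qquad (z^{(1)})^Tw_j\ge\Lambda\omega\eta/4.\tag{15}
$$
Suppose this holds for $k_1\le j<k$, where $k_1\le k\le K$. Lemma B.2 bounds $\|s_j-\lambda v\|_v$ by $O(\eta2^{j-K})$ plus a negligible term, for these $j$. Hence $\|w_j-\bar w_j\|_v=O(\eta)$ for $k_1\le j\le k$. By (13) and (14), in this range,
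$$
\frac{\bar\rho_K}{\rho_j}=2^{j-K}(1+O(\eta)),\qquad (z^{(0)})^Tw_j=O(\eta),\qquad (z^{(2)})^Tw_j\ge\frac{\Lambda\omega}{80}.
$$
The old points contribute at most $C_Se^{-c_SK}=o(2^{j-K})$. Using $\rho(0)=1/2$ and (12), the contribution to $e_j$ from all points except $z^{(1)}$ is
$$
\eta\,2^{j-K}\big(b+O(\eta)\big).\tag{16}
$$
For $j<k$, (12) and (15) show that $e_j$ itself has this form.

For $k_1<j<k$, the rescaled pairs defining $M_j$ are within $O(\eta)$ of the pairs $(\lambda v,2^la)$, $l=m-1,\dots,0$. For those exact pairs, the two-loop recursion maps $b\perp v$ to $\lambda b$ plus a multiple of $v$. Lemma B.1 therefore gives
$$
n_1^TM_jb=-\lambda\omega+O(\eta).
$$
Also $\theta_j=1+O(\eta)$. Substituting (16) into (5) yields, up to negligible terms,
$$
n_1^T(s_j-s_{j-1})=\eta\,2^{j-K}\big(-\lambda\omega+O(\eta)\big).
$$
The components of the step and of $w_j-\bar w_K$ along $n_1$ are negligible at $j=k_1$. Summing twice gives
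$$
n_1^T(w_k-\bar w_K)=-2\lambda\omega\eta\,2^{k-K}+O(\eta^2).
$$
Recall that $t_1=\frac32\lambda\omega\eta$ and $\lambda/2>1/4$. By (13), $(z^{(1)})^Tw_k$ is at least $\Lambda\omega\eta/4$ if $k<K$, and at most $-\Lambda\omega\eta/4$ if $k=K$. Together with (16), this closes the induction. At time $K$, we have $\rho((z^{(1)})^Tw_K)\ge1-\eta^2$, so
$$
e_K=n_1+O(\eta).
$$

**Step 3: following the ideal run.** We claim that
$$
\|w_{K+i}-\bar w_K-x_i\|_v=\begin{cases}O(\eta),&-m\le i\le L,\\ O(\omega),&L<i\le L'.\end{cases}\tag{17}
$$
Step 2 proves this for $i\le0$. Divide the gradients by $p_0\bar\rho_K$. By Lemma B.4(1) and compactness, the ideal pairs up to time $L'$ satisfy Lemma B.1 with a constant independent of $v$.

Suppose (17) holds through an index $i\ge1$. Then
$$
\rho_{K+i}/\bar\rho_K=e^{-a^T(w_{K+i}-\bar w_K)}(1+o(1)).
$$
The old points contribute $o(1)$ to $e_{K+i}$, and $z^{(0)}$ contributes $O(\eta)$. By (12)–(14) and the bound $t_1+n_1^Tx_i\ge1/20$, the points $z^{(1)}$ and $z^{(2)}$ contribute $O(\eta^2)$, with one exception. At $i=L$, the point $z^{(2)}$ contributes $b+O(\eta)=n_2+O(\omega)$.

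Thus the rescaled gradient differs from $\widehat G_i$ by $O(\eta)$ for $i<L$, and by $O(\omega)$ for $i\ge L$. Step 2 gives the same estimate for $-m\le i\le0$. Lemma B.1 now gives (17) at the next index. There are only $L'$ such steps, so the constants depend only on $m$ and $\epsilon$. The steps are regular by Lemma B.4(1), provided $\omega$ is small.

**Step 4: convergence.** Apply Lemma B.3 at time $K+L'$ with $u=v^\circ$, noting that $\|v^\circ\|_v\le2$. Lemma B.4(3) and Step 3 give
$$
E_{K+L'}\le2^{L+m-L'+1}+O(\omega).
$$
For an old point, (10) gives $d_z>0$ independently of $K$, and $A_z(K+L')=o(1)$. For a new point, $d_z\ge1/2$, because $n_1^Tv^\circ$ and $n_2^Tv^\circ$ lie in $[0.22,0.26]$.

We have $\bar\rho_Ke^{a^Tw_{K+L'}}=O(1)$ and $(z^{(0)})^Tw_{K+L'}=O(1)$. So $A_z(K+L')=O(\eta)$ for $z=z^{(0)}$. For $z^{(1)}$ and $z^{(2)}$, it is $O(\eta^2)$ by (12)–(14). By (11), condition (9) holds when $\omega$ is small and $K$ is large. Lemma B.3 completes the proof. ∎

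### B.4 Repeating the construction

*Proof of Theorem 3.1.* Set $\varphi=\min\{\varphi_0/2,10^{-3}\}$ and $\epsilon=\varphi/100$. Take $\omega$ and $\Lambda$ from Lemma B.5. Decompose $\mathbb R^{2J+2}$ orthogonally into the spans of two unit vectors $a,\xi$ and planes $\Pi_0,\dots,\Pi_{J-1}$. Put
$$
\zeta=\varphi(\xi-a),\qquad u_*=a+2\xi.
$$
The vector $u_*$ will separate every sample in the construction.

We construct settled samples $S_j$ in the span of $a,\xi,\Pi_0,\dots,\Pi_{j-1}$, with velocities $v_j$. Every $z\in S_j\setminus\{a\}$ will satisfy
$$
\|z\|\le2\Lambda,\qquad z^T\zeta\ge0,\qquad z^Tv_j\ge\|z\|/7,\qquad z^Tu_*\ge7\varphi.\tag{18}
$$
Start from $S_0=\{a\}$ and $v_0=a$, using Proposition 2.3.

**Adding three points.** Given $S_j$, write $v=v_j$. This vector lies in the span of $S_j$, so it is orthogonal to $\Pi_j$. Put
$$
h=\zeta-\kappa v,\qquad \kappa=\zeta^Tv/\|v\|^2.
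$$
Then $h\perp v$ and $\|h\|,|\kappa|\le\sqrt2\varphi$. Choose $f_1,f_2\in\Pi_j$ with
$$
\|f_1\|^2=\|f_2\|^2=1-\|h\|^2,\qquad f_1^Tf_2=-\|h\|^2.
$$
The vectors $n_1=h+f_1$ and $n_2=h+f_2$ are orthonormal, are orthogonal to $v$, and satisfy $|a^Tn_l|\le\varphi_0$.

With $\beta=\beta_1+\beta_2$, Lemma B.4 gives
$$
v^\circ=A(v+c\zeta+f),\qquad c=\frac{\beta}{1-\beta\kappa},\qquad f=\frac{\beta_1f_1+\beta_2f_2}{1-\beta\kappa},\qquad A=\frac1{1-c\varphi}.
$$
Here $c\in[0.45,0.51]$, $f\in\Pi_j$ and $\|f\|\ge0.32$.

For $z\in S_j\setminus\{a\}$, (18) and $z^Tv>1$ give $z^Tv^\circ\ge Az^Tv$ and $\|z-a\|_v^*\le8z^Tv$. Therefore
$$
(z-a)^Tv^\circ>(A-1)z^Tv>\epsilon\|z-a\|_v^*.
$$
This is (10). Lemma B.5 yields a settled sample $S_{j+1}$ with
$$
v_{j+1}=v^\circ+tv+\Delta,\qquad |t|+\|\Delta\|\le\epsilon.
$$
Factoring out $A_j:=A+t$, we obtain
$$
v_{j+1}=A_j\big(v_j+c'_j\zeta+f'_j+\Delta_j\big),\tag{19}
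$$
where $A_j\ge1+0.4\varphi$, $c'_j\in[0.4,0.6]$, $f'_j\in\Pi_j$, $\|f'_j\|\ge0.3$ and $\|\Delta_j\|\le\epsilon$.

**The common separator.** Put $\mu_i=\prod_{l<i}A_l^{-1}$ and $T=\sum_{i<j}\mu_i$. Iterating (19) gives
$$
\mu_jv_j=a+\sum_{i<j}\mu_i\big(c'_i\zeta+f'_i+\Delta_i\big).
$$
The component of this vector along $\xi$ lies in $[0,\varphi T]$. Since $\sum_{i\le l<j}\mu_l\le3\mu_i/\varphi$, we have $T^2\le(6/\varphi)\sum_{i<j}\mu_i^2$. The vectors $f'_i$ are mutually orthogonal. Projecting orthogonally to $a$ and $\xi$ therefore gives
$$
\|\mu_jv_j\|\ge0.3\Big(\sum_{i<j}\mu_i^2\Big)^{1/2}-\epsilon T\ge0.1\sqrt\varphi\,T.\tag{20}
$$
Hence $x:=\xi^Tv_j$ satisfies $0\le x\le10\sqrt\varphi\|v_j\|$. It follows that
$$
h^Tu_*=\varphi-\varphi\,\frac{(x-1)(1+2x)}{\|v_j\|^2}\ge\varphi(1-200\varphi)\ge0.8\varphi.
$$
In particular, $h\ne0$.

**Verification of (18) for $S_{j+1}$.** For the old points, only the third condition changes, and $z^Tv_{j+1}\ge(A-7\epsilon)z^Tv_j\ge z^Tv_j$. For $l=1,2$, we have
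$$
n_l^T\zeta=\|h\|^2>0,\qquad n_l^Tv_{j+1}\in[0.21,0.27],\qquad n_l^Tu_*=h^Tu_*\ge0.8\varphi.
$$
Thus $10b$, $\Lambda n_1$ and $\Lambda b$ satisfy (18) strictly. Since $a^Tv_{j+1}=1$, the new points also satisfy (18) when the added multiples of $a$ are small enough.

**Conclusion.** By (18) and $a^Tu_*=1$, the sample $S_J$ has
$$
\gamma^*\ge\frac{7\varphi}{2\sqrt5\,\Lambda}\ge\frac\varphi\Lambda=:\gamma_m.
$$
This bound does not depend on $J$. For $J\ge1$, (20) gives $\|v_J\|\ge0.1\sqrt\varphi\,(1+0.4\varphi)^J$, which exceeds $1/\delta$ for some $J=O(\log(1/\delta))$. The limit $w_\infty=v_J/\|v_J\|$ then has $a^Tw_\infty\le\delta$. As $R\ge1$, also $\gamma(w_\infty)\le\delta$. The sample has at most $3J+1$ distinct points. Adding weight at most $\delta/J$ in each round leaves $a$ with weight at least $1-\delta$. ∎

*Proof of Corollary 3.2.* Regard the sample of Theorem 3.1, constructed for $\delta/4$, as a distribution. Let $v$ be its velocity, so that $\|v\|\ge4/\delta$. In Lemma B.3, take $u=v$ and $\epsilon\le1/2$ small enough that every $d_z$ is positive. For a large fixed $k_0$, condition (9) holds strictly.

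The first $k_0$ steps depend continuously on the weights. All sufficiently close weights therefore give a settled sample, with a velocity $v'$ satisfying $\|v'-v\|\le\epsilon\|v\|$. In particular, $\|v'\|\ge2/\delta$. By the law of large numbers, the empirical weights are this close with probability tending to one. The point $a$, of probability at least $1-\delta$, is then within distance $\delta/2$ of the limiting decision boundary. ∎

## C Proof of Theorem 3.4

The direction $(1,1)$ has margin $1/\sqrt{2(1+\delta^2)}\ge0.6$. Below, $c$ and $C$ denote positive constants that depend only on $\delta,c_1,c_2$, and $\asymp$ denotes equality up to such constants. Write $F_k=F(w_k)$, and let
$$
\mathcal C=\{(x_1,x_2):|x_2|\le\delta x_1/2\}.
$$
For $s\in\mathcal C$, both data points satisfy $z^Ts\asymp\|s\|$.

Suppose the steps before $k$ lie in $\mathcal C$. Then $z^Tw_k\ge0$ for both points, and $\rho\asymp\ell$ on $[0,\infty)$. Hence $\|G_k\|\asymp F_k$, and $G_k^Ts\asymp F_k\|s\|$ for $s\in\mathcal C$.

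If also $s_k\in\mathcal C$, the first Wolfe condition gives $\|s_k\|\le C$. The second gives $\|s_k\|\ge c$, because $\rho(t+x)\ge e^{-x}\rho(t)$ for $x\ge0$. Consequently,
$$
\|s_k\|\asymp1,\quad cF_k\le F_{k+1}\le(1-c)F_k,\quad s_k^Ty_k\ge cF_k,\quad \|y_k\|\le CF_k.\tag{21}
$$
The second coordinates satisfy $0\le y_{k,2}\le G_{k,2}\le\min\{p,F_k\}$.

Let $B_k=H_k^{-1}$, and define
$$
b_k=(B_k)_{22},\qquad t_k=-(B_k)_{12}/b_k,\qquad u_k=(1,t_k),\qquad \sigma_k=\det B_k/b_k.
$$
Then $B_ku_k=(\sigma_k,0)$, and
$$
H_kG_k=\frac{u_k^TG_k}{\sigma_k}\,u_k+\frac{G_{k,2}}{b_k}\,(0,1).\tag{22}
$$
We prove by induction that $b_k\in[1/2,2]$, that $|t_k|\le\delta/4$, and that all earlier steps lie in $\mathcal C$. This holds at $k=0$.

Assume it at $k$. If $k\ge1$, the secant equation $B_ks_{k-1}=y_{k-1}$ gives $\sigma_ks_{k-1,1}=u_k^Ty_{k-1}$. By (21), $\sigma_k\le CF_k$, and this also holds at $k=0$. In (22), the first coefficient is thus at least $c$, while the second is at most $2p$. For small $p$, it follows that $s_k\in\mathcal C$ and $G_k^TH_kG_k\ge cF_k$.

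Since $B_ks_k$ is parallel to $G_k$, the BFGS update reads
$$
B_{k+1}=B_k-\frac{G_kG_k^T}{G_k^TH_kG_k}+\frac{y_ky_k^T}{s_k^Ty_k}.$$
Its second row changes by at most $CG_{k,2}$. The total change of this row is therefore at most
$$
C\sum_{j\ge0}\min\{p,(1-c)^j\},
$$
which tends to zero with $p$. This closes the induction for small $p$.

The changes are summable, so $t_k\to t$ with $|t|\le\delta/4$. By (22), $s_k/s_{k,1}\to(1,t)$, and by (21), $s_{k,1}\ge c$. Hence $w_k$ converges in direction to $(1,t)$. The second data point bounds its margin by $\delta+|t|\le2\delta$. ∎

## D Proofs of Lemma 4.2 and Theorem 4.3

Write $F_k=F(w_k)$ and $\pi_k=g_k^Ts_k$. The step rule gives $\|s_k\|^2=\epsilon_k\pi_k$. Since $\|g_k\|\le1$, it also gives $0\le\pi_k\le\epsilon_k$. By (2), $\nabla^2\log F\preceq I$. Therefore
$$
\log F_{k+1}\le\log F_k-(1-\epsilon_k/2)\pi_k.\tag{23}
$$
This inequality does not use Assumption 4.1.

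*Proof of Lemma 4.2.* By (23) and convexity, $F\le F_j$ on the segment $[w_j,w_{j+1}]$. By (2), each modified pair $(s,y)$ has $y=Qs$ for a symmetric $Q$ with $\sigma I\preceq Q\preceq(1+\sigma)I$. Hence
$$
s^Ty\ge\sigma\|s\|^2,\qquad \|y\|^2\le(1+\sigma)s^Ty,\qquad \frac1{1+\sigma}\le\tau\le\frac1\sigma.
$$
Each update increases $\|H^{-1}\|$ by at most $\|y\|^2/s^Ty\le1+\sigma$, which proves the lower bound. For the upper bound, use
$$
\Big\|I-\frac{ys^T}{s^Ty}\Big\|^2\le\frac{\|s\|^2\|y\|^2}{(s^Ty)^2}\le1+\frac1\sigma.
$$
Then (3) gives $\|H^+\|+1\le(1+1/\sigma)(\|H\|+1)$. Iterating at most $m$ times completes the proof. ∎

*Proof of Theorem 4.3.* We compare the growth of $\|w_k\|$ with that of $-\log F_k$, as in [13, 15, 21]. For $w_k\ne0$, let $P_k$ be the orthogonal projection onto $w_k^\perp$. Update (3) gives
$$
H_k=P_k\widetilde H_kP_k+\mu(I-P_k).
$$
Thus, for every $k$, we have $\mu I\preceq H_k\preceq\chi\mu I$ and $H_kw_k=\mu w_k$. In particular,
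$$
g_k^Td_k\ge\mu\|g_k\|^2,\qquad \|d_k\|^2\le\chi\mu\,g_k^Td_k,\qquad w_k^Td_k=\mu w_k^Tg_k.
$$
It follows that
$$
\pi_k\ge\frac{\epsilon_k\|g_k\|^2}{\chi},\qquad w_k^Ts_k\le\frac{\|w_k\|\,\pi_k}{\|g_k\|}.\tag{24}
$$

Let $n=1/\min_ip_i$. Each individual loss is at most $nF_k$, and $\rho=1-e^{-\ell}\ge\ell/(1+\ell)$. Taking the inner product of $g_k$ with the maximum-margin unit vector gives
$$
\|g_k\|\ge\gamma^*/(1+nF_k).\tag{25}
$$
Since $F_k\le\log2$, we have $\pi_k\ge c\,\epsilon_k$ with $c=(\gamma^*)^2/(\chi(1+n)^2)$. By (23), $F_k\to0$ for both parameter choices, and the convergence is linear for constant $\epsilon_k$. Inequality (23) also gives $F_k-F_{k+1}\ge F_k\pi_k/3$, so $\sum_kF_k\pi_k\le3$.

Put $N_k=(1+\|w_k\|^2)^{1/2}$. By (24) and (25),
$$
N_{k+1}-N_k\le\frac{2w_k^Ts_k+\|s_k\|^2}{2N_k}\le\frac{(1+nF_k)\pi_k}{\gamma^*}+\frac{\epsilon_k\pi_k}2.
$$
Summing and using $\gamma^*\le1$, we obtain
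$$
\gamma^*\|w_K\|\le\sum_{k<K}(1+\epsilon_k/2)\pi_k+3n+1.
$$
Once $nF_K\le1$, every point satisfies $e^{-z_i^Tw_K}\le e^{nF_K}-1\le2nF_K$. Hence (23) gives
$$
\min_iz_i^Tw_K\ge\sum_{k<K}(1-\epsilon_k/2)\pi_k-\log(2n).
$$
Dividing these two bounds yields, for all large $K$,
$$
\frac{\gamma(w_K)}{\gamma^*}\ge1-\frac{\sum_{k<K}\epsilon_k\pi_k+3n+1+\log(2n)}{\sum_{k<K}\pi_k}.
$$
Both margin bounds follow from $c\,\epsilon_k\le\pi_k\le\epsilon_k$. Finally, $\gamma$ is continuous and has a unique maximizer on the unit sphere, so $\gamma(w_K)\to\gamma^*$ implies convergence in direction. ∎
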